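# Approximate Planning with non-Markovian Rewards: A Classification of Non-Negative Finite-State Reward Types

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision process with non-Markovian rewards (NMRDP) is usually solved by translating it into an equivalent MDP, whose size can be exponential in the number of reward formulae. We determine when a polynomial-size MDP suffices for a policy within a polylogarithmic factor of optimal. The setting is an explicitly given process with $n$ states and a discounted sum of arbitrarily many non-negative rewards of fixed finite-state types. Every such type falls into one of three decidable classes. In the first, a randomised policy within a factor $O(\log^2 n)$ of optimal can be computed in polynomial time. In the second, the same holds up to an additive loss of one unit of reward per formula, and some additive loss is unavoidable. In the third, no polylogarithmic factor is achievable even with that loss. The negative results hold unconditionally for policies with polynomially many memory states, and for all polynomial-time algorithms unless P = NP. The positive results cover request-response and patrolling rewards, which are not submodular. For these, the policy needs to remember only one earlier state.

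## 1. Introduction

### 1.1 The Problem

Consider a robot that is paid whenever it answers an outstanding request, and whenever it completes one of several inspection rounds. Each of these rewards is described by a very small automaton. To know what it will be paid next, however, the robot must remember which requests are outstanding and how far each round has progressed. With $k$ rewards, the smallest equivalent MDP may have $2^k$ or more expanded states (e-states).

Thiébaux, Gretton, Slaney, Price, and Kabanza (2006) make this growth the central concern of planning with non-Markovian rewards. They seek good policies from a small part of the MDP, and their experiments indicate that difficulty depends chiefly on the *type* of reward. This suggests a precise question. For which reward types can almost all history distinctions be dropped, while keeping a guaranteed share of the optimal value under every dynamics?

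### 1.2 Existing Approaches

The translations of Bacchus, Boutilier, and Grove (1996), Thiébaux et al. (2006), and Brafman, De Giacomo, and Patrizi (2018) preserve rewards exactly. They therefore cannot go below the size of the minimal equivalent MDP.

Approximation guarantees are known for rewards with diminishing returns. Blum et al. (2007) obtain a constant factor for one-time rewards on undirected graphs. Chekuri and Pál (2005) obtain a logarithmic factor in quasi-polynomial time for submodular rewards on directed graphs, and a recent preprint (arXiv:2612.31745) achieves this in polynomial time. The closest work to ours is by Rohwedder and Zenklusen (2026). For stochastic dynamics with horizon $H$, they approximate monotone submodular rewards within $O(\log H)$ in time $n^{O(\log H)}$, with decisions depending on $O(\log H)$ visited states. They also trade ratio against running time.

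These results do not apply to our robot. Requests alone earn nothing, and neither do answers alone, but together they earn arbitrarily much. No non-negative submodular function approximates such a reward.

### 1.3 A New Translation

Our first contribution is a translation, ANCHOR, whose e-states consist of the current state and one earlier state chosen by the policy. The e-states track no reward formula. The formulae serve only to compute Markovian *scores* on this MDP. We show that optimising the scores gives an $O(\log^2 n)$ approximation for any reward that counts the failures of a reversible automaton of bounded size.

### 1.4 A New Classification

Our second and main contribution is to show that this single method, given a bounded window of history and a shared clock, handles every non-negative finite-state reward type that admits a polylogarithmic guarantee. Three patterns in a type's automaton determine whether the guarantee is purely multiplicative, needs an additive term, or is impossible. For example, the usual response formula is approximable up to the additive term, but ceases to be so if requests can be withdrawn.

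### 1.5 Organisation of the Paper

Section 2 fixes the setting. Section 3 describes ANCHOR, Section 4 states the classification, and Section 5 applies it to familiar rewards. Section 6 discusses related and future work. Proofs are in Appendix A.

## 2. Background

### 2.1 NMRDPs and Reward Types

An NMRDP has a set $S$ of $n$ states, an initial state, actions, transition probabilities, and a discount factor $\beta\in[0,1)$. All are given explicitly in the input, with rational numbers in binary.

**Definition 1** *A* reward type *is a complete deterministic automaton with states $Q$, initial state $q_0$ and alphabet $\Sigma$, in which each transition pays a non-negative rational amount. A* reward specification *is a list of* elements $(\mathcal T_j,\lambda_j,r_j)$*, where $\mathcal T_j$ is a type, $\lambda_j$ maps $S$ to its alphabet, and $r_j>0$ is a weight.*

Along a state sequence $\Gamma$, element $j$ reads $\lambda_j(\Gamma_0)\lambda_j(\Gamma_1)\cdots$. At each stage it contributes $r_j$ times what its transition pays. A transition paying a positive amount is a *payment*. We write $V_\pi$ for the expected discounted reward of policy $\pi$, $V^*$ for its supremum, and $W=\sum_j r_j$.

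Types are reward machines (Toro Icarte et al., 2018). Every formula of past temporal logic (PLTL) defines one, and $\lambda_j$ then substitutes properties of states for its atoms. Types are fixed throughout, and $C$ denotes constants depending only on them.

A *controller with $\mu$ memory values* chooses its action and next memory value, possibly at random, from the current state and memory value. The value of an explicit controller can be computed in polynomial time, one element at a time.

### 2.2 Stopping Processes

A *stopping process* is a finite MDP without rewards, whose states we call *nodes*. It starts at a node $\triangleright$ that is never re-entered, and under every policy, from every node, it almost surely ends at a node $\triangleleft$. An *episode* is the resulting sequence $X_0\cdots X_L$.

An NMRDP gives a stopping process with $2n+2$ nodes. From $\triangleright$ we enter the initial state. In state $s$, an action has its usual effect with probability $\beta$. Otherwise it leads to a copy $s^\dagger$, and then to $\triangleleft$. If $T$ is the last stage reached, then $\Pr[T\ge i]=\beta^i$. Hence $V_\pi$ is the expected *undiscounted* reward of $\Gamma_0\cdots\Gamma_T$.

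### 2.3 Results We Use

**Occupancies** (Altman, 1999). The occupancy vector of a policy lists the expected number of uses of each action at each node. In a stopping process, the occupancy vectors of all randomised history-dependent policies form the bounded polytope $P$ defined by non-negativity and flow conservation. Each $x\in P$ is the occupancy vector of the stationary policy $\pi_x$ that chooses actions in proportion to $x$, and arbitrarily at unvisited nodes.

**The ellipsoid method** (Grötschel, Lovász, & Schrijver, 1988). In suitable rational coordinates on its affine hull, a bounded rational polytope has volume at least $2^{-\mathrm{poly}}$ and lies in a ball of radius $2^{\mathrm{poly}}$. Given central cuts computable in polynomial time, the method produces in polynomial time an ellipsoid of any prescribed volume $2^{-\mathrm{poly}}$ or less. It contains every point of the ball retained by all the cuts.

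**Label cover** (Dinur & Steurer, 2014, Corollary 1.4). An instance is a bipartite graph with edge weights summing to 1, a set $\Lambda$ of labels, and a set of allowed label pairs for each edge. Its value is the greatest weight of edges satisfied by a labelling of the vertices. For every $c>0$, on instances of size $z$ with $|\Lambda|\le z$, it is NP-hard to distinguish value 1 from value at most $(\log z)^{-c}$.

## 3. ANCHOR: Remembering One State

Fix a stopping process with $\nu$ nodes, and let $H_\nu=1+\frac12+\dots+\frac1\nu$.

### 3.1 Monitors

**Definition 2** *A* monitor *has a finite set of states, including a home state $o$, and assigns to each node a partial injection on these states. Both $\triangleright$ and $\triangleleft$ are assigned $\{o\mapsto o\}$. A sequence of nodes is* readable *if the composition of its injections is non-empty. For an episode $X$, $\kappa(X)$ is the largest number of disjoint unreadable factors of $X$.*

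Factors are always contiguous. Given monitors with weights $r_j>0$, we want to maximise
$$K(\pi)=\sum_j r_j\,\mathsf E_\pi[\kappa_j(X)].$$
By adding unused states, we assume that each monitor has $d$ states.

We represent the injection of node $u$ by a matrix $M_u$. The $q$-th coordinate of $M_ub$ is $b_{q'}$ if $q\mapsto q'$, and 0 if $q$ has no image. Thus $X_i\cdots X_j$ is readable iff $M_{X_i}\cdots M_{X_j}\ne0$.

### 3.2 Translation Into MDP

**Definition 3** *The* anchored MDP *has an e-state $\langle u\rangle$ for each node $u$, and an e-state $\langle s,u\rangle$ for each pair of nodes $s\ne\triangleright$, $u\ne\triangleleft$. It starts in $\langle\triangleright\rangle$ and ends in $\langle\triangleleft\rangle$.*

1. *In $\langle u\rangle$, each action of $u$ has two versions. If its outcome is $s$, the* short *version leads to $\langle s\rangle$ and the* long *version to $\langle s,u\rangle$.*
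2. *In $\langle s,u\rangle$, each action of $s$ is available, and outcome $s'$ leads to $\langle s',u\rangle$.*
3. *In $\langle s,u\rangle$, the policy may instead* anchor*, moving to $\langle s\rangle$ without advancing the process.*

This is again a stopping process, with at most $\nu^2$ e-states. Let $P$ be its occupancy polytope. The stretch from one e-state $\langle u\rangle$ to the next e-state $\langle v\rangle$ is a *hop*, which is short or long according to its first action.

### 3.3 Forecasts and Scores

Fix a monitor and run it backwards over an episode. Let $b_L=\mathbf 1_o$ be the unit vector of $o$. For $i<L$, let $b_i=M_{X_i}b_{i+1}$ unless this is zero. In that case $b_i$ is the all-ones vector, and we call $i$ a *reset*. Each $b_i$ is a non-zero 0/1 vector depending only on $X_i\cdots X_L$.

For $x\in P$, the *forecast* $h(u)$ is the expected value of the first of these vectors when $\pi_x$ is started in $\langle u\rangle$. It is obtained from a linear system with one unknown per e-state and 0/1 vector. Let $h^\downarrow(u)$ be $h(u)$ sorted in decreasing order. For the matrix $M$ of a partial injection, put
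$$\mathcal E(u,M,v)=\|h(u)\|^2+\|h(v)\|^2-2\langle h(u),Mh(v)\rangle .$$
This is a sum of squares. It has a term $(h_q(u)-h_{q'}(v))^2$ for each pair $q\mapsto q'$, a term $h_q(u)^2$ for each $q$ outside the domain, and a term $h_{q'}(v)^2$ for each $q'$ outside the image.

A short hop from $u$ to $v$ *scores* $\mathcal E(u,M_u,v)$. A long hop scores $\|h^\downarrow(u)-h^\downarrow(v)\|^2$. Sorting makes the latter meaningful without knowing what the monitor did during the hop.

Scores are Markovian rewards on the anchored MDP. Let $\ell_x(y)$ be the expected total score under occupancy vector $y$, with forecasts taken from $x$, summed over the monitors with their weights. Then $\ell_x$ is linear and non-negative on $P$. It has two further properties. First, a policy that scores well against its own forecasts is good.

**Property 1** *For every $x\in P$, $\ \ell_x(x)\le 2d\,K(\pi_x)$.*

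Second, a good policy can be anchored so as to score well against all forecasts at once.

**Property 2** *For every policy $\pi$ of the stopping process there is $x^*\in P$ such that, for every $x\in P$,*
$$\ell_x(x^*)\ge \frac{K(\pi)}{72\,d^4H_\nu^2}.$$

**Proof:** See Appendix A.1. □

### 3.4 Solution Method

We run the ellipsoid method in the affine hull of $P$. At a centre outside $P$, we cut with a violated constraint. At a centre $x\in P$, we compute the forecasts and retain $\{y:\ell_x(y)\ge\ell_x(x)\}$, stopping if $\ell_x$ is constant on $P$. We return $\pi_x$ for the visited centre $x\in P$ with the greatest $\ell_x(x)$.

**Theorem 1** *In time polynomial in the input size and $2^d$, this method finds a stationary randomised policy $\pi_x$ of the anchored MDP with*
$$\sup_\pi K(\pi)\le 288\,d^5H_\nu^2\,K(\pi_x).$$

**Proof:** See Appendix A.1. □

The ratio does not depend on the number of monitors or on the length of episodes.

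## 4. Influence of Reward Types

### 4.1 Three Patterns

The first few states of a run, and the time modulo a constant, can be remembered once for all elements. We make this information explicit before looking for obstacles.

Let $m=|Q|$. The *tag* of a word $w$ consists of its first $\min(m,|w|)$ letters and $|w|\bmod m!$. The *tagged automaton* has the states $(q_0w,\mathrm{tag}(w))$. Its letters are pairs of a letter and a tag, applicable only in states with that tag. Payments are unchanged. States and words now refer to this automaton unless we say otherwise.

A word is *unpaid from* $q$ if it is applicable at $q$ and makes no payment. It is *silent* if it is unpaid from some state. A *loop* at $q$ is a non-empty word leading from $q$ to $q$, and *twins* are distinct states with a common loop. Let $Z(q)$ be the set of infinite words applicable at $q$ that make finitely many payments. Let $Q_0$ be the set of states reached from the initial state without payment.

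A *component* $G$ is a strongly connected component, with at least one transition, of the graph of transitions paying zero. We view $G$ as a partial automaton, and write $F_G$ for the set of words labelling its paths. It is *maximal* if $F_G$ is not strictly contained in any $F_{G'}$. Merging the states from which $G$ reads the same words gives a partial automaton $\overline G$.

Finally, a deterministic partial automaton is *closing* if no word leads two distinct states with a common loop to the same state.

**Definition 4** *The three patterns are:*

- **P1:** *twins $p,q$ with $Z(p)\ne Z(q)$ and $Z(p)\cap Z(q)\neq\emptyset$;*
- **P2:** *a maximal component $G$ such that $\overline G$ is not closing;*
- **P3:** *twins $p,q\in Q_0$, with a common loop unpaid from both, such that some word is unpaid from exactly one of them.*

*A type is in* class III *if it has P1 or P2, in* class II *if it has only P3, and in* class I *if it has none of them.*

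Twins store a bit for as long as we like. In P1 a later choice makes that bit decide the long-run rate of payment. In P2 it decides one payment, and the test can be repeated. In P3 it decides the first payment. All three conditions are decidable, since the languages involved are regular or $\omega$-regular.

### 4.2 The Classification

**Theorem 2** *Fix finitely many types of classes I and II. Given an NMRDP with rewards of these types, one can compute in polynomial time a controller $\pi$ with $O(n^C)$ memory values such that*
$$V^*\le C\log^2(n+1)\,\bigl(V_\pi+W_{\mathrm{II}}\bigr),$$
*where $W_{\mathrm{II}}$ is the total weight of the elements of class II.*

**Proof:** See Appendix A.2. □

The term $W_{\mathrm{II}}$ is incurred once, not at every stage. It stays fixed as $\beta\to1$, whereas the value of recurring rewards grows like $1/(1-\beta)$.

**Theorem 3** *Fix a type of class II or III, and consider specifications using only that type. Let $W'=0$ for class II and $W'=W$ for class III.*

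1. *Let $c>0$. Unless P = NP, no polynomial-time algorithm returns, on all inputs of size $I$, a number $v\le V^*$ with $V^*\le(\log I)^c\,(v+W')$.*
2. *For infinitely many $n$, there is an NMRDP with $n$ states, $O(n)$ elements and $V^*>0$, in which every controller $\pi$ with $\mu$ memory values satisfies*
$$V_\pi+W'\le C\,\frac{1+\log\mu}{\sqrt n}\,V^* .$$

**Proof:** See Appendix A.3. □

The gap in memory is therefore wide. Either polynomially many e-states give a factor $O(\log^2n)$, or even $2^{n^{1/4}}$ e-states can lose a factor $\Omega(n^{1/4})$. As this is unconditional, the class of a type depends only on the rewards it defines, and not on the automaton or formula used to describe them.

## 5. Concrete Examples

Table 1 classifies several rewards, most of them discussed by Thiébaux et al. (2006). Here $\ominus$ is "previously", $\mathsf S$ is "since", and $\Diamond^-$ and $\Box^-$ are "once" and "always so far".

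| reward | formula | class |
|---|---|---|
| fixed sequence of events | $\ominus^2f_1\wedge\ominus f_2\wedge f_3$ | I |
| first achievement | $f\wedge\neg\ominus\Diamond^-f$ | I |
| every stage from achievement on | $\Diamond^-f$ | I |
| first response to each request | $f\wedge\ominus(\neg f\,\mathsf S\,c)$ | II |
| each completed tour of $f_1,\dots,f_k$ in order, $k\ge2$ fixed | (automaton) | II |
| response, where $g$ withdraws the request | $f\wedge\ominus((\neg f\wedge\neg g)\,\mathsf S\,c)$ | III |
| every achievement after a command | $f\wedge\Diamond^-c$ | III |
| maintenance | $\Box^-f$ | III |

Table 1: Classes of Common Reward Types

In row 1, the automaton remembering two letters has no twins. In rows 2–5, states with the same tag and non-empty $Z$ have the same $Z$, and each component has at most one state per tag. This excludes P1 and P2. Rows 4 and 5 have P3, because progress can be made without payment, whereas in rows 2 and 3 it cannot.

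In row 6, "pending" and "not pending" are twins in one maximal component. They are distinguished by $f$ and merged by $g$, which is P2. In rows 7 and 8, the two states of the obvious automaton give P1.

Our robot needs neither windows nor tags. For a response reward, take a monitor with two states besides $o$. One is fixed by the states of $S$ where $f$ is false, and the other by those where $c$ is false. All other images are undefined. A factor of $\Gamma$ is then unreadable iff it contains both $f$ and $c$.

Any two successive such factors span a payment. Conversely, the intervals from a request to its paid response overlap only at endpoints. So $\kappa$ and the number of payments agree up to a factor 2 and an additive constant. For a tour, use one monitor state for each $f_i$, fixed where $f_i$ is false. The same holds with a factor $k$.

By Theorem 1, any weighted collection of these rewards satisfies $V^*\le C\log^2(n+1)(V_\pi+W)$ for a policy computed on at most $(2n+2)^2$ e-states.

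## 6. Conclusion, Related, and Future Work

We have determined which fixed non-negative finite-state reward types allow the equivalent MDP to be replaced by a polynomial one at polylogarithmic loss. This gives a precise form to the observation of Thiébaux et al. (2006) that the type of reward governs the difficulty of planning.

Several ingredients have precedents.

- Property 1 extends the identity between capacities, or crossing rates, of a Markov chain and Dirichlet energy (Metzner, Schütte, & Vanden-Eijnden, 2009; Gaudillière & Landim, 2014).
- Lemma 1 below is a relative of the Rademacher–Menshov inequality.
- The solution method is an instance of round-or-cut (Carr et al., 2000). Policies that consult a few visited states appear in Rohwedder and Zenklusen (2026).
- Monitors are reversible automata in the sense of Pin (1992).
- The automaton $\overline G$ is the Fischer cover of a sofic shift, and it is closing when that shift is of almost finite type. Our synchronising words and recoding by windows come from that theory (Lind & Marcus, 1995).
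- The memory bound uses the standard argument for the indexing problem.

The results have limits. The state space is explicit, the policies are randomised, and the constants grow quickly with the size of a type. Penalties are not covered. The lower bounds choose the discount factor, close to 1 for class III and close to 0 for class II. We do not know whether $\log^2n$ can be lowered to $\log n$ for all types of classes I and II. Finally, the ellipsoid method only establishes polynomial time, and an anytime method based on the same scores would be of more practical use.

## Appendix A. Proofs of Theorems

### A.1 The Anchored MDP

**Proof of Property 1.** It suffices to treat one monitor. If $i$ is a reset and $i'$ is the next reset, then $X_i\cdots X_{i'-1}$ is unreadable. If $i$ is the last reset, then $X_i\cdots X_L$ is unreadable. So there are at most $\kappa(X)$ resets.

Consider a hop from $u=X_i$ to $v=X_{i'}$, and let $M=M_{X_i}\cdots M_{X_{i'-1}}$. Forecasts are non-negative and $M$ is the matrix of a partial injection. The rearrangement inequality therefore gives $\langle h(u),Mh(v)\rangle\le\langle h^\downarrow(u),h^\downarrow(v)\rangle$. Whether the hop is short or long, it scores at most
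$$\mathcal E(u,M,v)=\bigl(\|h(v)\|^2-\|h(u)\|^2\bigr)+2\langle h(u),\,h(u)-Mh(v)\rangle .$$
Over an episode, the first terms sum to $1-\|h(\triangleright)\|^2$. This is at most 0, since coordinate $o$ of $b_0$ is always 1.

As $\pi_x$ is stationary, $h(u)$ is the conditional expectation of $b_i$ given the history at the start of the hop. Likewise, $h(v)$ is the conditional expectation of $b_{i'}$ given the history at its end, and that history determines $u$ and $M$. Hence
$$\mathsf E\sum_{\text{hops}}\langle h(u),h(u)-Mh(v)\rangle=\mathsf E\sum_{\text{hops}}\langle h(u),b_i-Mb_{i'}\rangle .$$
We may take expectations hop by hop because the terms are bounded and $\mathsf E[L]<\infty$. A term on the right is zero unless one of $i,\dots,i'-1$ is a reset, and it never exceeds $d$. So the right-hand side is at most $d\,\mathsf E[\kappa]$. □

For Property 2 we anchor at a random non-empty set $U$ of nodes, drawn with probability
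$$\Pr[U]=\frac1{H_\nu}\int_0^1p^{|U|-1}(1-p)^{\nu-|U|}\,dp .$$
These probabilities sum to 1, since $\int_0^1(1-(1-p)^\nu)\,dp/p=H_\nu$.

**Lemma 1** *Let $g$ map nodes to a Euclidean space, and let $Y_0\cdots Y_l$ be any sequence of nodes. Let $D_U$ be the sum of $\|g(u)-g(v)\|^2$ over consecutive entries $u,v$ of the subsequence of entries lying in $U$. Then*
$$\|g(Y_0)-g(Y_l)\|^2\le4H_\nu^2\,\mathsf E[D_U].$$

**Proof:** Let $v_0,\dots,v_k$ be the distinct nodes of the sequence, in order of first occurrence. For $i<j$, the event $U\cap\{v_0,\dots,v_j\}=\{v_i,v_j\}$ has probability
$$\frac1{H_\nu}\int_0^1p(1-p)^{j-1}dp=\frac1{H_\nu\,j(j+1)} .$$
These events are disjoint. On each, the first occurrence of $v_j$ directly follows an occurrence of $v_i$ in the subsequence. Thus
$$\sum_{i<j}\frac{\|g(v_j)-g(v_i)\|^2}{j(j+1)}\le H_\nu\,\mathsf E[D_U].$$
Let $\bar g_j$ be the mean of $g(v_0),\dots,g(v_j)$. Summing the differences $\bar g_j-\bar g_{j-1}$ gives
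$$\bar g_k-g(Y_0)=\sum_{i<j}\frac{g(v_j)-g(v_i)}{j(j+1)} .$$
The coefficients sum to $\sum_{j=1}^k1/(j+1)\le H_\nu$. By Cauchy–Schwarz, $\|\bar g_k-g(Y_0)\|^2\le H_\nu^2\,\mathsf E[D_U]$.

Reversing the sequence changes neither $\bar g_k$ nor $D_U$, so the same bound holds for $Y_l$. The triangle inequality completes the proof. □

**Proof of Property 2.** Follow $\pi$. With probability $1/2$, use only short hops. Otherwise draw $U$ independently, use only long hops, and anchor on each arrival in $U\cup\{\triangleleft\}$. Let $x^*$ be the occupancy vector of this policy.

Fix $x$, a monitor, an episode, and an unreadable factor $X_i\cdots X_j$. Put $J=[i,\min(j+1,L)]$ and $\delta=1/(3d^2)$. We claim that at least one of the following holds:

- (a) some step from $t$ to $t+1$ within $J$ has $\mathcal E(X_t,M_{X_t},X_{t+1})\ge\delta^2$;
- (b) some $t\in J$ has $\|h^\downarrow(X_t)-h^\downarrow(X_i)\|\ge\delta$.

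Suppose neither does. Write $h^\downarrow(X_i)=(y_1,\dots,y_d)$ and $y_{d+1}=0$. The coordinates of a forecast sum to at least 1, so $y_1\ge1/d$. Hence $y_k-y_{k+1}\ge3\delta$ for some $k$.

Call $q$ *heavy* at $t$ if $h_q(X_t)>y_k-\delta$. Some state is heavy at $i$. As (b) fails, every state that is not heavy at $t\in J$ has $h_q(X_t)<y_{k+1}+\delta$.

Let $q$ be heavy at $t$, with $t+1\in J$. Its coordinate exceeds $2\delta$. As (a) fails, $q$ has an image $q'$ under $X_t$, and
$$h_{q'}(X_{t+1})>y_k-2\delta\ge y_{k+1}+\delta .$$
So $q'$ is heavy at $t+1$. The monitor therefore runs through $J$ on heavy states. If $j=L$, it arrives at $o$, because $h(\triangleleft)=\mathbf 1_o$, and so it also reads $\triangleleft$. Thus the factor is readable, a contradiction.

In case (a), the short hops within $J$ score at least $\delta^2$. In case (b), Lemma 1 with $g=h^\downarrow$ shows that the long hops within $J$ score at least $\delta^2/(4H_\nu^2)$ in expectation. Either way, our policy expects at least $\delta^2/(8H_\nu^2)=1/(72d^4H_\nu^2)$ within $J$.

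The intervals of disjoint factors share no step. Summing over $\kappa(X)$ factors and over monitors, and averaging over episodes, gives the result. □

**Proof of Theorem 1.** Fix any policy $\pi$. Let $x^*$ be given by Property 2, and put $\theta=K(\pi)/(72d^4H_\nu^2)$. Since $\ell_x$ is linear and non-negative on $P$, it is at least $\theta/2$ throughout $P'=\frac12(x^*+P)$, for every $x\in P$.

Suppose that no visited centre $x\in P$ has $\ell_x(x)\ge\theta/2$. Then the method does not stop early, and every cut retains $P'$. But $P'$ has $2^{-\dim P}$ times the volume of $P$, so this cannot last beyond a polynomial number of steps. Hence the returned centre has $\ell_x(x)\ge\theta/2$, and Property 1 gives $K(\pi_x)\ge\theta/(4d)$. □

### A.2 Classes I and II

Let the tagged automaton have $m'$ states, and put $\Delta=m'^2$. Let $F$ be the union of the sets $F_G$, together with the empty word. Write $p\sim q$ if $p$ and $q$ have the same tag and $Z(p)=Z(q)$. Reading a letter preserves $\sim$. Call a state, or its class, *live* if $Z$ is non-empty there.

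**Lemma 2** *Let $v$ be a word of length $\Delta$.*

1. *If $p\sim q$, a word unpaid from $p$ makes at most $\Delta$ payments from $q$.*
2. *Without P1, if $v$ is unpaid from both $p$ and $q$, then $pv\sim qv$.*
3. *Without P3, if $v$ is unpaid from both $p,q\in Q_0$, then the same words are unpaid from $pv$ and $qv$.*
4. *In a closing automaton $B$ with at most $m'$ states, every letter acts as a partial injection on the set $Bv$ of states at which paths labelled $v$ end.*
5. *A word with $m'$ disjoint factors outside $F$ is not silent.*

**Proof:** For items 1–4, follow two runs on the same word and use the fact that there are at most $\Delta$ pairs of states.

1. Otherwise two payments start at the same pair $p'\sim q'$. The factor $z$ between them gives $z^\omega\in Z(p')\setminus Z(q')$.
2. Some pair $p',q'$ repeats, giving a common unpaid loop $z$. Then $z^\omega\in Z(p')\cap Z(q')$, so $p'\sim q'$.
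3. The same repeated pair lies in $Q_0$, so the same words are unpaid from its two members.
4. If $pv\ne qv$ and $pva=qva$, then a repeated pair along $v$ consists of distinct states that have a common loop and later merge.
5. An unpaid path has at most $m'-1$ transitions outside components. Each factor outside $F$ must use one of them. □

**Proof of Theorem 2.** Fix an element. Let $a_0a_1\cdots$ be the tagged word that it reads, and let $w=a_0\cdots a_T$. Let $N$ be the number of payments on $w$. Up to constant factors, the element contributes its weight times $\mathsf E[N]$.

The *window* at position $i$ is $a_{\max(0,i-\Delta)}\cdots a_i$. We augment the process so that it remembers its first $m$ states, its last $\Delta+1$ states, $i\bmod m!$, and $\min(i,\Delta+m)$. Taking the largest $m$ and $\Delta$ among the types, one augmentation with $O(n^C)$ states determines the windows of all elements. We build two monitors on its stopping process.

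For a closing automaton $B$ and a window $va$ with $|v|=\Delta$, the *window map* of $B$ is the action of $a$ restricted to $Bv$. It is a partial injection by Lemma 2(4). Any run of $B$ follows the window maps after its first $\Delta$ letters.

*Flags.* For a type of class II, flag every position. For class I, flag a position unless its window is unpaid from some state of $Q_0$.

In class I, we claim that if positions $i,\dots,j$ are unflagged, then $a_{\max(0,i-\Delta)}\cdots a_j$ is unpaid from a state of $Q_0$. This is immediate if $j=i$ or $j\le\Delta$. Otherwise let $va_j$ be the window at $j$. The unpaid run given by induction ends with $v$, and Lemma 2(3) shows that it extends by $a_j$.

Only the initial state can read the tagged letter $a_0$. So, in both classes, unflagged factors are silent, and $N>0$ implies that $w$ has a flag. In class I, a flag also implies $N>0$.

*The first monitor.* Let $B$ be the disjoint union of the automata $\overline G$ for maximal $G$. It reads exactly the non-empty words of $F$, and it is closing because P2 is absent.

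The monitor has the states of $B$, together with $o$. On $B$, a position $i\ge\Delta$ acts by its window map, and all other nodes act by the empty map. State $o$ is fixed by unflagged positions and by the nodes $s^\dagger,\triangleright,\triangleleft$. It has no image at flagged positions. Call the resulting count $\kappa_1$. Then $\kappa_1\ge1$ iff $w$ has a flag.

Let $k$ be the largest number of disjoint non-silent factors of $w$. Each contains a payment, so $k\le N$. Every readable factor of $w$ is silent, so $k\le\kappa_1$.

Conversely, at least $\kappa_1-3$ disjoint unreadable factors lie within $w$. Take every $(\Delta+1)$-th of them, and extend it by $\Delta$ letters to the left. The extended factors are disjoint and lie outside $F$. By Lemma 2(5), $\kappa_1\le C(k+1)$. Therefore
$$\kappa_1\le CN\ \text{ in class I},\qquad \kappa_1\le C(N+1)\ \text{ in class II}.\tag{1}$$

*The second monitor.* By Lemma 2(2), all unpaid runs on a silent word $v$ of length $\Delta$ end in one class $\chi(v)$ of $\sim$. Call a position $i\ge\Delta$ *bad* unless its last $\Delta$ letters $v$ are silent, $\chi(v)$ is live, and the actual state after $a_i$ lies in $\chi(v)$. Earlier positions are not bad. Let $N_{\rm bad}$ be the number of bad positions in $w$.

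The live classes form a partial automaton $B'$, and it is closing. To see this, suppose that two distinct classes have a common loop $f$ and merge. Their sets $Z$ differ, and they intersect because the merged class is live. Applying an idempotent power of $f$ to representatives gives twins in these classes, which is P1.

The second monitor has the live classes, $o$, and an extra state fixed by all nodes except $\triangleright$ and $\triangleleft$. The remaining transitions are as follows.

- A position $i<\Delta$, and its copy $s^\dagger$, fix $o$.
- Position $\Delta$ sends $o$ to the actual class after $a_\Delta$, if that class is live. The window determines this class.
- A position $i>\Delta$ acts by the window map of $B'$.
- The copy $s^\dagger$ of a position $i\ge\Delta$ sends $\chi(v)$ to $o$, provided that the last $\Delta$ letters $v$ are silent and $\chi(v)$ is live.

The whole episode is readable iff $T$ is not bad. Every unreadable factor contains $\triangleright$ or $\triangleleft$. So the count $\kappa_2$ is 1 or 2 if $T$ is bad, and 0 otherwise. Since $\Pr[T=i]=(1-\beta)\Pr[T\ge i]$ and stopping is independent of the run,
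$$\mathsf E[N_{\rm bad}]\le\frac{\mathsf E[\kappa_2]}{1-\beta}\le2\,\mathsf E[N_{\rm bad}].\tag{2}$$

*Comparing the counts.* Cut $w$ greedily into at most $k+1$ silent factors and $k$ single letters. Within a silent factor, skip $\Delta$ positions and find the first position that is not bad, if there is one. The actual state there is equivalent to the state of an unpaid run on the factor. By Lemma 2(1), at most $\Delta$ further payments occur in the factor. Thus $N\le N_{\rm bad}+(2\Delta+2)(k+1)$. As $k\le\kappa_1$, and $N>0$ implies $\kappa_1\ge1$,
$$N\le N_{\rm bad}+C\kappa_1.\tag{3}$$

Suppose that the infinite run makes no payment at positions $i-\Delta+1,\dots,i+m'$. Then $i$ is not bad, because the actual run is unpaid on $v$ and goes on to an unpaid cycle. So every bad position lies within a bounded distance of a payment. For $\beta\ge1/2$, discounting over that distance costs a constant factor, and hence
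$$\mathsf E[N_{\rm bad}]\le C\,\mathsf E[N].\tag{4}$$

*Conclusion.* For an element of weight $r$, give the first monitor weight $r$. If $\beta\ge1/2$, give the second monitor weight $r/(1-\beta)$. If $\beta<1/2$, omit it, since then $\mathsf E[N]\le2\Pr[N>0]\le2\,\mathsf E[\kappa_1]$.

Summing (1)–(4) over the elements, every policy satisfies
$$V_\pi\le C\,K(\pi)\qquad\text{and}\qquad K(\pi)\le C\,(V_\pi+W_{\rm II}).$$
The monitors have at most $m'+2$ states, and $\nu=O(n^C)$. The policy given by Theorem 1 is the required controller. □

### A.3 Classes II and III

From each pattern we extract words $u,e,x_0,x_1,f,y_0,y_1$, with $|x_0|=|x_1|$ and $|y_0|=|y_1|$. A *block* is a word $e^ax_if^by_j$ with $a,b\ge0$. It is a *hit* if $i=j=1$. After erasing tags, these words have the following effects in the original automaton.

**Lemma 3** *The words can be chosen so that:*

1. *With P1, the $y_j$ are infinite and ultimately periodic. On $u$ followed by a block, $y_j$ makes payments with bounded gaps if the block is a hit, and at most $C$ payments otherwise.*
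2. *With P2 but not P1, the $y_j$ are finite. Consider $u$ followed by any sequence of blocks. A prefix containing $k$ complete hits makes between $\lfloor k/m'\rfloor$ and $C(k+1)$ payments.*
3. *With P3, the $y_j$ are finite. On $u$ followed by a block, there is a payment only if the block is a hit. In that case there is exactly one, at its last letter.*

**Proof:** For P1 and P3, let $p_0,p_1$ be the twins and $f$ their loop. They are reached by untagged words with the same first $m$ letters and with lengths congruent modulo $m!$. For P3, choose these words unpaid. The original automaton repeats a state on the common first $m$ letters. So the words have the form $ux_0,ux_1$, where this run contains a loop $e$ of length at most $m$ at $q_0u$. Prefix copies of $e$ to the shorter $x_i$ to equalise their lengths.

For P1, name the twins so that $Z(p_0)\not\subseteq Z(p_1)$. Choose $y_0\in Z(p_0)\cap Z(p_1)$ and $y_1\in Z(p_0)\setminus Z(p_1)$. Both can be ultimately periodic, since these sets are $\omega$-regular and non-empty. This proves item 1.

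For P3, name the twins so that some word is unpaid from $p_0$ but not from $p_1$. Let $y_1$ be a shortest such word, and let $y_0$ be the prefix of $f^\omega$ of the same length. This proves item 3.

For P2, take two states witnessing that $\overline G$ is not closing. Applying an idempotent power of their loop gives twins $t_0,t_1\in G$ with a common loop $f$ inside $G$. A word $y$ merges them in $\overline G$. After renaming, $G$ reads some word $y'$ from $t_0$ but not from $t_1$. Since P1 is absent, $t_0\sim t_1$.

Choose $s\in F_G$ minimising $|Gs|$. By maximality and strong connectivity, we may extend $s$ so that it lies in no $F_{G'}\ne F_G$ and is a loop inside $G$ at some state $p$. Extension preserves the minimality of $|Gs|$. If $sz\in F$, then $sz\in F_G$, and minimality forces $G$ to read $z$ from every state of $Gs$. In particular,
$$sz\in F\ \text{ implies that $G$ reads $z$ from }p.\tag{5}$$

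Let $u$ lead from the initial state to $p$. Let $x_i$ be $s$ followed by a path in $G$ from $p$ to $t_i$. Extend $y$ and $y'$ to words $y_0$ and $y_1$ that lead inside $G$ from $t_0$ to $p$.

The original state underlying $p$ lies on a simple unpaid cycle. So $p$ has a loop $e$ inside $G$ of length exactly $m!$. The tags show that $|x_0|\equiv|x_1|$ and $|y_0|\equiv|y_1|$ modulo $m!$. We equalise these lengths by adding copies of $e$ before $x_i$ and after $y_j$.

Every block that is not a hit is a loop of $\overline G$ at the image of $p$. So any sequence of such blocks is unpaid from $p$. Every hit lies outside $F$ by (5), and Lemma 2(5) gives the lower bound in item 2.

Since $t_0\sim t_1$, every block leads from a state equivalent to $p$ to another such state. By Lemma 2(1), a run of non-hits makes at most $\Delta$ payments, and a hit makes at most $\Delta+|y_1|$. This gives the upper bound. □

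**The process.** Take a label cover instance with left vertices $1,\dots,t$ and a set $Y$ of right vertices. By adding copies of $e$, assume $|u|\ge1$ and $|x_0|\ge2$. Let $l\ge|x_0|$ be a common multiple of $|e|$ and $|f|$. After $|u|$ initial steps, a *round* runs as follows.

1. There are $t$ slots of $l$ steps each. On entering slot $k$, the agent chooses a label for left vertex $k$. The state holds this label during that slot only.
2. There are $|x_0|$ further steps. On entering the last of these, a uniformly random right vertex is revealed.
3. The agent labels that vertex. The state holds the vertex and its label for $|y_0|$ steps.

The state also holds a position counter. In case 1 of Lemma 3, phase 3 lasts forever and the counter eventually cycles. In case 2, rounds repeat. In case 3, a single round is followed by an absorbing state with arbitrary letters. There are $O((t+|Y|)|\Lambda|)$ states.

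For each edge, say with left end $k$, and each of its allowed label pairs, create an element with the weight of that edge. It reads $u$, and then in each round the block
$$e^{(k-1)l/|e|}\;x_i\;f^{(t-k+1)l/|f|}\;y_j .$$
Here $i=1$ iff vertex $k$ received the first label of the pair. Similarly, $j=1$ iff the right end of the edge was revealed and received the second label. Each letter is a function of the current state, as Definition 1 requires.

In each round, a policy determines a random labelling: the left labels it chose, and the label it would give each right vertex if that vertex were revealed. The expected weight of the elements that read a hit is $1/|Y|$ times the expected weight of edges satisfied by this labelling. Let $\sigma(\pi)$ be the latter expectation. In case 2, we average it over rounds, weighted by the probability that they are completed before stopping.

**Lemma 4** *Given $\varepsilon\in(0,1)$, one can compute in polynomial time $\beta$ and $\gamma>0$ such that $W'\le\varepsilon\gamma$ and, for every policy,*
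$$\gamma\bigl(\sigma(\pi)/C-\varepsilon\bigr)\le V_\pi\le\gamma\bigl(C\sigma(\pi)+\varepsilon\bigr).$$

**Proof:** Let $\tau=O(t)$ be the number of steps before phase 3 first begins, and let $\eta=C\tau(W+1)|Y|/\varepsilon$ for a sufficiently large $C$.

In case 1, take $1/(1-\beta)=\eta$ and $\gamma=\eta/|Y|$. Per unit of weight, a hit earns between $\eta/C$ and $C\eta$, and any other block earns $O(\tau)$. The resulting error $O(\tau W)$, and $W$ itself, are at most $\varepsilon\gamma$.

In case 2, take the same $\beta$. The expected number $\rho$ of completed rounds is $\Omega(\eta/\tau)$. Put $\gamma=\rho/|Y|$. The expected total weight of completed hits is $\gamma\sigma(\pi)$. Lemma 3 gives the bounds with additive error $O(W)$, and both this error and $W$ are at most $\varepsilon\gamma$.

Case 3 is used only for class II, where $W'=0$. Take $\beta=1/\eta$ and $\gamma=\beta^{\tau+|y_0|-1}/|Y|$. The hits contribute $\gamma\sigma(\pi)$ up to a constant factor. All later payments contribute $O(\beta W|Y|\gamma)$, which is at most $\varepsilon\gamma$. □

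**Proof of Theorem 3.** For item 1, take a label cover instance of size $z$ whose value is either 1 or at most $\varepsilon=(\log z)^{-c-1}$. The NMRDP above has size $I=z^{O(1)}$. Let $v$ be the output of the supposed algorithm. By Lemma 4, in the first case
$$v+W'\ge\gamma(1/C-\varepsilon)/(\log I)^c,$$
and in the second case $v+W'\le(C+2)\varepsilon\gamma$. For large $z$ these ranges are disjoint, so P = NP.

For item 2, use a perfect matching on $t+t$ vertices, with $t$ labels, equality constraints and edge weights $1/t$. Change the process so that the left labels are drawn independently and uniformly by chance. Lemma 4 still holds, with the same proof. There are $n=\Theta(t^2)$ states and $t^2$ elements. A policy that remembers the left labels has $\sigma=1$.

Now take a controller with $\mu$ memory values, and fix its random choices in advance. In any round, the first state of phase 2 holds no label. The controller's answers for the $t$ right vertices are therefore determined by its memory value at that state. They form one of at most $\mu$ vectors, and this list of vectors does not depend on the left labels.

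The number $A$ of agreements between a fixed vector and the left labels is binomial with parameters $t$ and $1/t$. So $\mathsf E[\exp A]\le\exp 2$. By Jensen's inequality, the expected maximum of $A$ over the list is at most $\ln\mu+2$. Hence $\sigma(\pi)\le(\ln\mu+2)/t$.

With $\varepsilon=1/t$ and $t$ large, Lemma 4 gives $V^*\ge\gamma/(2C)$ and $V_\pi+W'=O(\gamma(1+\log\mu)/t)$. Since $t=\Theta(\sqrt n)$, the bound follows. □

## References

Altman, E. (1999). *Constrained Markov Decision Processes*. Chapman & Hall/CRC.

Bacchus, F., Boutilier, C., & Grove, A. (1996). Rewarding behaviors. In *Proc. AAAI*, pp. 1160–1167.

Blum, A., Chawla, S., Karger, D., Lane, T., Meyerson, A., & Minkoff, M. (2007). Approximation algorithms for orienteering and discounted-reward TSP. *SIAM Journal on Computing*, *37*(2), 653–670.

Brafman, R., De Giacomo, G., & Patrizi, F. (2018). LTLf/LDLf non-Markovian rewards. In *Proc. AAAI*.

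Carr, R., Fleischer, L., Leung, V., & Phillips, C. (2000). Strengthening integrality gaps for capacitated network design and covering problems. In *Proc. SODA*.

Chekuri, C., & Pál, M. (2005). A recursive greedy algorithm for walks in directed graphs. In *Proc. FOCS*.

Dinur, I., & Steurer, D. (2014). Analytical approach to parallel repetition. In *Proc. STOC*. Numbering as in arXiv:1305.1979.

Gaudillière, A., & Landim, C. (2014). A Dirichlet principle for non reversible Markov chains and some recurrence theorems. *Probability Theory and Related Fields*, *158*.

Grötschel, M., Lovász, L., & Schrijver, A. (1988). *Geometric Algorithms and Combinatorial Optimization*. Springer.

*Group Steiner Tree and Directed Submodular Orienteering* (2026). Preprint, arXiv:2612.31745.

Lind, D., & Marcus, B. (1995). *An Introduction to Symbolic Dynamics and Coding*. Cambridge University Press.

Metzner, P., Schütte, C., & Vanden-Eijnden, E. (2009). Transition path theory for Markov jump processes. *Multiscale Modeling & Simulation*, *7*(3).

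Pin, J.-E. (1992). On reversible automata. In *Proc. LATIN*.

Rohwedder, L., & Zenklusen, R. (2026). Strong and compact policies for submodular Markov decision processes via LP-based submodular orienteering. arXiv:2609.15539.

Thiébaux, S., Gretton, C., Slaney, J., Price, D., & Kabanza, F. (2006). Decision-theoretic planning with non-Markovian rewards. *Journal of Artificial Intelligence Research*, *25*, 17–74. arXiv:1109.2355.

Toro Icarte, R., Klassen, T., Valenzano, R., & McIlraith, S. (2018). Using reward machines for high-level task specification and decomposition in reinforcement learning. In *Proc. ICML*.
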